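# On the limits of infinitesimal contraction analysis for linear mechanical systems with plastic contacts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Infinitesimal contraction analysis bounds the separation of hybrid trajectories by choosing a norm in each mode. We study the best rate that any such norms can certify for forced linear mechanical systems with $n$ orthogonal, perfectly plastic unilateral constraints, when touchdowns and liftoffs are transversal and occur one at a time. For mass–spring–damper systems this rate is $\Theta/e+O(\|C\|+\|K\|^{1/2})$, where $C$ and $K$ are the mass-normalized damping and stiffness matrices and $\Theta$ is the largest norm of an ordered truncation of $C$. If the spectrum of $C$ lies in a fixed interval $[\alpha,\beta]$ and $K$ is bounded, the worst rate is therefore $\frac{\beta-\alpha}{2\pi e}\log n+O(1)$. Viscoelastic connections give a bound independent of $n$, but, contrary to a claim of Burden, Libby, and Coogan, they need not make the system non-expansive. When every contact is actuated, the best certifiable rate is approached by Floquet exponents of periodic orbits, so state-dependent Riemannian or Finsler metrics cannot improve it.

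## I. Introduction

A system is *contractive* when the distance between its trajectories decays, and *non-expansive* when that distance never grows. Both properties can be established from the variational equation [2]. Burden, Libby, and Coogan [1] carried this method to hybrid systems without the restrictions on dwell time or mode sequence in earlier work [3], [4]. Their test asks for a norm in each mode such that every vector field derivative has matrix measure at most $c$ and every saltation matrix has norm at most one. An intrinsic distance then grows no faster than $e^{ct}$.

This freedom matters most in their application to mechanical systems, whose limbs can touch down in any order and arbitrarily close together. Using the energy norm, they find that a damper joining two masses can make touchdown expansive. They assert that placing a spring in series with each such damper gives non-expansion for any number of masses and constraints [1, Sec. V-B]. The present paper asks what rate can be certified for these systems when all norms are allowed, and whether a more general metric could do better.

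Existing results do not supply this rate. Convergence theorems for unilaterally constrained systems [5] rely on monotonicity hypotheses that position constraints generally violate. Pace and Burden showed that orthogonal constraints give piecewise-differentiable flows along admissible trajectories [6], and that decoupled limbs make the derivative independent of contact order [7]. For impulsive linear switched systems, Chitour et al. [8] characterize finiteness of the maximal Lyapunov exponent and express it through spectral radii of products. To our knowledge, its dependence on the number of contacts has not been determined.

Our main result (Theorem 1 in Section IV) expresses the best rate of each mass–spring–damper system through one functional of its damping matrix, with a dimension-free error. A sharp logarithmic law follows (Corollary 1). In particular, damping within one percent of mass-proportional, however heavy, permits arbitrarily fast divergence once there are enough contacts. For viscoelastic systems we prove a bound independent of $n$, disprove the non-expansion claim of [1] already for its two-mass example, and give a damping condition that restores the rate $c=0$ (Theorem 2 in Section V). With actuated contacts, the lower bounds are realized by periodic orbits under $C^1$ periodic forcing (Theorem 3 in Section VI). The upper bounds concern the regular transitions defined in Section III, and Section VII-A explains why such a restriction is needed.

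The logarithmic growth of triangular truncation is classical [11], as is its constant $1/\pi$ [12], and it also appears in the analysis of Gauss–Seidel iteration [13]. What is new here is its link to mechanics and the matching estimates that convert it into a growth rate.

## II. Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm, $\|\cdot\|_2$ for the $L^2$ norm in time, and $\rho$ for spectral radius. Coordinate vectors are $\mathbf e_i$, and logarithms are natural. The matrix measure associated with a norm $|\cdot|_J$ is $\mu_J$. Unless stated otherwise, constants in $O(\cdot)$ are absolute, and in particular independent of all dimensions.

## III. Preliminaries

### 1) Mechanical systems

We consider the linear systems of [1, Sec. V-B]:

$$
M\ddot q+C\dot q+Kq+L^\top\ell=A^\top(u(t)+\lambda),\qquad D\dot\ell=-K_L\ell-Lq,\qquad Aq\ge0. \tag{1}
$$

Here $q\in\mathbb R^d$ is the configuration, $\ell$ collects the lengths of dampers placed in series with springs, $u\in\mathbb R^n$ is the input, and $\lambda\in\mathbb R^n$ is the contact force.

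**Assumption 1** (mechanical system).

- 1.1 (passive elements) The matrices $M$, $D$, and $\begin{bmatrix}K_L&L\\L^\top&K\end{bmatrix}$ are symmetric positive definite, and $C=C^\top\succeq0$.
- 1.2 (orthogonal plastic contacts) $AM^{-1}A^\top=I_n$, and impacts are perfectly plastic.
- 1.3 (differentiable input) The input $u$ is $C^1$.

Complete the rows of $AM^{-1/2}$ to an orthogonal matrix and apply it to $M^{1/2}q$. In these *normalized coordinates*, used from now on, $M=I$ and the constraints are $q_1,\dots,q_n\ge0$.

We call the system *elastic* if $\ell$ is absent, so that it is an ordinary mass–spring–damper system. We call it *viscoelastic* if $C$ is diagonal, so that coordinates are coupled only through springs and series elements.

**Remark 1** (inputs). The input does not enter the variational equation below. Our upper bounds therefore hold for any input matrix. The periodic orbits of Section VI need only the forces $A^\top u$.

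### 2) Regular trajectories and the best rate

A *mode* is a set $J\subset\{1,\dots,n\}$ of active constraints. A trajectory is *regular* if:

- it has finitely many events on bounded intervals, and each event time involves one touchdown or one liftoff;
- at a touchdown of $i$, we have $\dot q_i^-<0$ and $\lambda_i^+>0$;
- at a liftoff of $i$, the force $\lambda_i$ reaches zero with negative derivative;
- all other gaps of inactive constraints and forces of active constraints are positive, including their one-sided limits.

Let $P_J$ set the coordinates in $J$ to zero. Write $(\ell,y,z)$ for a perturbation of $(\ell,q,\dot q)$, reusing the letter $\ell$. Let $X_J$ be the space of perturbations with $y=P_Jy$ and $z=P_Jz$.

**Proposition 1** (variational equation). *Along a regular trajectory, the flow between any two non-event times is $C^1$ in the initial state. In mode $J$, perturbations satisfy*

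$$
\dot y=z,\qquad \dot z=-P_J(Cz+Ky+L^\top\ell),\qquad D\dot\ell=-K_L\ell-Ly. \tag{2}
$$

*The saltation matrix at liftoff is the inclusion. At touchdown of $i$, with $P=P_{J\cup\{i\}}$, it is*

$$
(\ell,y,z)\mapsto\big(\ell,\;Py,\;P(z+C\mathbf e_i\,y_i)\big). \tag{3}
$$

*Proof.* The strict inequalities and the implicit function theorem show that nearby trajectories have the same events, at times that depend on the initial state in a $C^1$ manner. Just after liftoff the gap has positive third derivative, so no extra event appears there.

Now apply the saltation formula [1, Prop. 2], which for a time-invariant reset $\mathcal R$ and guard function $g$ reads

$$
\Xi=D\mathcal R+(\mathcal F^+-D\mathcal R\,\mathcal F^-)\,D_xg/\dot g^-.
$$

At liftoff the two vector fields agree. At touchdown, $\mathcal R=(\ell,Pq,P\dot q)$ and $g=q_i$. The only nonzero component of $\mathcal F^+-D\mathcal R\,\mathcal F^-$ is then the acceleration $PC\mathbf e_i\dot q_i^-$. Dividing by $\dot g^-=\dot q_i^-$ gives (3). ∎

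Let $F_J$ be the generator of (2). The conditions of [1, Thm. 1] become

$$
\mu_J(F_J)\le c,\qquad \|\Xi\|_{J,J'}\le1 \tag{4}
$$

for all modes and all saltation matrices in Proposition 1. The *best rate* $c^\star$ is the infimum of the numbers $c$ for which some norms on the spaces $X_J$ satisfy (4).

A *schedule* $\sigma$ is a finite sequence of modes, consecutive ones differing in one constraint, with a nonnegative dwell time in each. Its duration is $|\sigma|$. Its transition matrix $\Phi_\sigma$ is the corresponding product of flows of (2) and saltation matrices. A schedule is *closed* if it starts and ends in mode $\emptyset$. The next fact is the extremal norm construction of [10].

**Proposition 2** (norms and schedules). *Norms satisfying (4) exist if and only if there is $N<\infty$ with $\|\Phi_\sigma\|\le Ne^{c|\sigma|}$ for all closed schedules. In that case $\rho(\Phi_\sigma)\le e^{c|\sigma|}$ for every schedule that returns to its initial mode.*

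*Proof.* Conditions (4) give both bounds by submultiplicativity. Conversely, put $|\xi|_J=\sup e^{-c|\sigma|}|\Phi_\sigma\xi|$, the supremum being over schedules from $J$ to $\emptyset$.

Instantaneous liftoffs show that $|\xi|_J\ge|\xi|$. Instantaneous touchdowns of the constraints in $J$ fix $\xi\in X_J$, and prefixing them closes the schedule, so $|\xi|_J\le N|\xi|$. Thus $|\cdot|_J$ is a norm. Concatenating schedules gives $|e^{tF_J}\xi|_J\le e^{ct}|\xi|_J$ and $|\Xi\xi|_{J'}\le|\xi|_J$. ∎

### 3) Ordered truncations

Given closed intervals $I_1,\dots,I_n\subset\mathbb R$, possibly single points, define the $n\times n$ *ordered truncation* of $C$ by

$$
U_{ij}=\begin{cases}C_{ij}&\text{if }\max I_i<\min I_j,\\0&\text{otherwise.}\end{cases}
$$

Let $\Theta$ be the maximum of $\|U\|$ over all choices of intervals. One should think of $I_i$ as the time that constraint $i$ spends in contact. Disjoint intervals give the strictly triangular part of the contact block of $C$ in some ordering.

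Reflecting the intervals replaces $U$ by $U^\top$. Slightly enlarging them makes all endpoints distinct without changing $U$.

The definition of $\Theta$ lets each constraint touch down only once. The next proposition shows that $\Theta$ also controls arbitrarily many touchdowns, with no loss in the leading constant.

Fix a closed schedule with positive dwell times and integer duration $H$. A *flight* $f$ is a maximal interval $[a_f,b_f)\subset[0,H)$ on which one coordinate $j(f)$ is unconstrained. Each coordinate $j>n$ has the single flight $[0,H)$. Let $w_f^2$ be the largest of $1,\frac12,\frac14,\dots$ not exceeding $\tau_f=b_f-a_f$, and let $W$ be the diagonal matrix of the weights $w_f>0$.

Consider the flights of one coordinate that start in a given half-open interval of length $h\le1$. All but at most one lie inside that interval, so

$$
\sum w_f^2\le2,\qquad \sum\min(w_f^2,h)\le2h. \tag{5}
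$$

The same bounds hold for the flights that end in the interval.

**Proposition 3** (sampling at liftoffs). *Let $x:[0,H)\to\mathbb R^d$ be right-continuous and piecewise $C^1$, with piecewise derivative $\dot x$. Suppose its only jumps are $-\eta_f\mathbf e_{j(f)}$ at the touchdown times $b_f<H$. For flights with $a_f>0$, put $s_f=(Cx(a_f))_{j(f)}$. Then*

$$
|Ws|\le\big(\Theta+O(\|C\|)\big)\,|W^{-1}\eta|+O(\|C\|)\big(\|x\|_2+\|\dot x\|_2\big). \tag{6}
$$

*Proof.* We use a weighted form of the dyadic decomposition of Rademacher and Menshov. A *level-$k$ interval* has the form $[r2^{-k},(r+1)2^{-k})$ with $r\in\mathbb Z$. Define matrices $B_k$, with rows indexed by flights having $a_f>0$ and columns by flights having $b_g<H$, by

$$
(B_k)_{fg}=C_{j(f)j(g)}\,\mathbf 1[\,a_f<b_g,\text{ and both lie in one level-}k\text{ interval}\,].
$$

Each $B_k$ is block diagonal over level-$k$ intervals, and $B_k=0$ for large $k$.

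*Step 1: removing the continuous part.* On a level-$0$ interval $I$, the function

$$
x^I(t)=x(t)-\sum_{b_g\in I}\eta_g\mathbf e_{j(g)}\mathbf 1[t<b_g]
$$

is continuous, with derivative $\dot x$. We have $s=s'+B_0\eta$, where $s'_f=(Cx^I(a_f))_{j(f)}$ for $a_f\in I$. By (5) and the inequality $\sup_I\varphi^2\le2\int_I(\varphi^2+\dot\varphi^2)$,

$$
\sum_{a_f\in I}w_f^2(s'_f)^2\le2\sum_j\sup_I\,(Cx^I)_j^2\le4\|C\|^2\int_I\big(|x^I|^2+|\dot x|^2\big).
$$

Cauchy–Schwarz and (5) give $|x^I-x|^2\le2\sum_{b_g\in I}\eta_g^2/w_g^2$. Summing over $I$ yields

$$
|Ws'|=O(\|C\|)\big(\|x\|_2+\|\dot x\|_2+|W^{-1}\eta|\big).
$$

It remains to prove $\|WB_0W\|\le\Theta+10\|C\|$.

*Step 2: telescoping.* Put $W_k=\operatorname{diag}\big(\max(w_f-2^{-k/2},0)\big)$ and $\Delta_k=B_k-B_{k+1}$. Since $W_0=0$,

$$
WB_0W=\sum_{k\ge0}\big(W_{k+1}B_kW_{k+1}-W_kB_kW_k\big)+\sum_{k\ge0}\big(W\Delta_kW-W_{k+1}\Delta_kW_{k+1}\big). \tag{7}
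$$

*Step 3: the first sum.* Both $W_k$ and $W_{k+1}$ are supported on flights of length at least $2^{-k}$. In a level-$k$ interval, a coordinate $j$ has at most one such flight ending, say at $b$, and at most one starting, say at $a$. If both exist, then $b<a$.

Take $I_j=[b,a]$, or a single point if only one of these times exists. The corresponding block of $B_k$, restricted to these flights, is a submatrix of an ordered truncation. Its norm is therefore at most $\Theta$.

With $c_k=1-2^{-k/2}$, we have $\|W_k\|\le c_k$ and $\|W_{k+1}-W_k\|\le c_{k+1}-c_k$. Hence the $k$th term has norm at most $\Theta(c_{k+1}^2-c_k^2)$. These bounds sum to $\Theta$.

*Step 4: the second sum.* A block of $\Delta_k$ contains all entries $C_{j(f)j(g)}$ with $a_f$ in the left half and $b_g$ in the right half of a level-$k$ interval. With row weights $v_f$ and column weights $v'_g$, it factors as $Y^\top CY'$. Here $Y$ has columns $v_f\mathbf e_{j(f)}$, so that $\|Y\|^2=\max_j\sum_{j(f)=j}v_f^2$, and $Y'$ is defined likewise.

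Write the $k$th term as $(W-W_{k+1})\Delta_kW+W_{k+1}\Delta_k(W-W_{k+1})$. The squared entries of $W-W_{k+1}$ are $\min(w_f^2,2^{-k-1})$. By (5), each of the two products has norm at most $2^{(1-k)/2}\|C\|$. The total over $k$ is at most $10\|C\|$. ∎

## IV. Main result

Put $\nu=\|C\|+\|K\|^{1/2}$. This quantity measures the speed of the continuous dynamics. The following theorem shows that any substantially faster growth is determined by $\Theta$ alone.

**Theorem 1.** *For every elastic system satisfying Assumption 1, with any number of degrees of freedom and constraints,*

$$
\Big|\,c^\star-\frac{\Theta}{e}\,\Big|=O(\nu).
$$

*Proof.* Changing the unit of time multiplies $c^\star$, $\Theta$, and $\nu$ by the same factor. We use a different unit for each inequality.

**Lower bound.** Free flight gives $c^\star\ge\operatorname{tr}F_\emptyset/(2d)\ge-\nu/2$. This settles the case in which $\Theta/\nu$ is bounded by an absolute constant. We may therefore assume that $\Theta=e$ and that $\nu$ is as small as we wish.

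Choose intervals with distinct endpoints whose truncation has $\|U\|=e$. A *sweep* is the closed schedule of duration zero that reads the endpoints in increasing order, with a touchdown at each left endpoint and a liftoff at each right endpoint. Put $P=P_{\{1,\dots,n\}}$ and define

$$
G(y,z)=\big(Py,\;P(z+C(I-P)y)\big),\qquad Ev=(0,A^\top v),\qquad E^\dagger(y,z)=Ay.
$$

By (3), a contact coordinate retains exactly those velocity increments that arrive after its own liftoff. The other coordinates retain all increments. The sweep and its reflection therefore have transition matrices

$$
S_0=G+EUE^\dagger,\qquad S_1=G+EU^\top E^\dagger.
$$

We alternate the two sweeps, because $U$ itself is nilpotent, and separate them by unit flights $Z=e^{F_\emptyset}$. For $k\ge1$, define

$$
H_k=E^\dagger Z(GZ)^{k-1}E.
$$

These matrices are symmetric. Indeed, with $\Omega=\begin{bmatrix}C&I\\I&0\end{bmatrix}$ we have $E^\dagger=E^\top\Omega$, and both

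$$
\Omega F_\emptyset=\begin{bmatrix}-K&0\\0&I\end{bmatrix},\qquad \Omega G=\begin{bmatrix}CP+PC-PCP&P\\P&0\end{bmatrix}
$$

are symmetric. Thus $Z$, $G$, and the palindromic product $Z(GZ)^{k-1}$ are self-adjoint for the bilinear form $\Omega$.

If $C$ and $K$ were zero, we would have $H_1=I$, $GZE=0$, and $\|GZ\|\le(1+\sqrt5)/2$. For small $\nu$ it follows that $H_1=I+O(\nu)$, that $\|GZ\|\le1.7$, and that $\|H_k\|=O(\nu)\,1.7^k$ for $k\ge2$. For $m\in[2,3]$, define the symmetric matrices

$$
\mathcal H(m)=\sum_{k\ge1}m^{-k}\begin{bmatrix}0&1\\1&0\end{bmatrix}^{k-1}\!\otimes H_k=\frac1mI+O(\nu),\qquad \mathcal U=\begin{bmatrix}0&U^\top\\U&0\end{bmatrix}.
$$

The matrix $\mathcal U\mathcal H$ is similar to the symmetric matrix $\mathcal H^{1/2}\mathcal U\mathcal H^{1/2}$. Its largest eigenvalue is therefore continuous in $m$ and equals $e/m+O(\nu)$. By the intermediate value theorem, there are $m=e+O(\nu)$ and $v=(v_0,v_1)\ne0$ with $v=\mathcal U\mathcal H(m)v$.

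Reading subscripts modulo two, put

$$
\xi_i=\sum_{k\ge1}m^{-k}(GZ)^{k-1}Ev_{i+k-1}.
$$

Then $E^\dagger Z\xi_i=(\mathcal Hv)_i$, and consequently

$$
S_iZ\xi_i=GZ\xi_i+Ev_{i+1}=m\,\xi_{i+1}.
$$

If $\xi_0$ vanished, so would $\xi_1$ and hence $v$. Thus $m^2$ is an eigenvalue of $S_1ZS_0Z$, the transition matrix of a closed schedule of duration two. Proposition 2 gives $c^\star\ge\log m\ge\Theta/e-O(\nu)$.

**Upper bound.** Let $\nu_0$ be a small absolute constant. Choose the time unit so that $\Theta\le\frac14$ and $\nu\le\nu_0$, with equality in at least one. It suffices to prove $c^\star\le\frac1{4e}+O(\nu)$, since the right side is itself $O(\nu)$ when $\nu=\nu_0$.

Fix a closed schedule $\sigma$. By continuity we may assume that its dwell times are positive. Prepend one unit of free flight, and append between one and two units, so that the total duration $H$ is an integer. The added flows and their inverses have norm $O(1)$. Consider a solution of (2)–(3) with $|(y(0),z(0))|=1$.

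Let $p=z+Cy$. During a flight of coordinate $j$ we have $\dot p_j=-(Ky)_j$. Moreover, $p_j$ is continuous when another constraint $i$ touches down, because $z_j$ gains $C_{ji}y_i$ and $(Cy)_j$ loses the same amount.

For $\gamma\in[\frac1{4e},\frac1{2e}]$, put

$$
x(t)=e^{-\gamma t}y(t),\qquad \psi_f=e^{-\gamma a_f}p_{j(f)}(a_f),\qquad \Psi=|W\psi|.
$$

Proposition 3 applies to $x$ with $\eta_f=x_{j(f)}(b_f^-)$. When $a_f>0$ we have $z_{j(f)}(a_f)=0$, so $\psi_f=s_f$.

On a flight $f$ of coordinate $j$,

$$
\dot x_j+\gamma x_j=e^{-\gamma(t-a_f)}\psi_f+r_j,\qquad r_j(t)=-(Cx)_j(t)-\int_{a_f}^te^{-\gamma(t-t')}(Kx)_j(t')\,dt'. \tag{8}
$$

Outside its flights $x_j=0$, and we set $r_j=0$ there. Young's convolution inequality gives $\|r\|_2=O(\nu)\|x\|_2$. Integrating (8) gives

$$
x_j(t)=(t-a_f)e^{-\gamma(t-a_f)}\psi_f+\int_{a_f}^te^{-\gamma(t-t')}r_j(t')\,dt'+\mathbf 1[a_f=0]\,e^{-\gamma t}y_j(0). \tag{9}
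$$

Since $\min(1,\tau_f)\le2w_f^2$, the functions $e^{-\gamma t}$ and $te^{-\gamma t}$ have $L^2$ norm $O(w_f)$ on $[0,\tau_f]$. Thus (9) yields $\|x\|_2\le O(\Psi+1)+O(\nu)\|x\|_2$. For small $\nu_0$, this and (8) give

$$
\|x\|_2+\|\dot x\|_2=O(\Psi+1). \tag{10}
$$

Next, $\tau_fe^{-\gamma\tau_f}\le w_f^2/(e\gamma)$. For $\tau_f\ge1$ this follows by maximizing $te^{-\gamma t}$. For $\tau_f<1$ it follows from $\tau_f\le2w_f^2$ and $e\gamma\le\frac12$.

Evaluate (9) at $b_f^-$ and apply Cauchy–Schwarz to the integral. Initial flights have weight one, so

$$
|W^{-1}\eta|\le\frac{\Psi}{e\gamma}+O(\|r\|_2)+1. \tag{11}
$$

We also have $\Psi\le|Ws|+|p(0)|$. Substituting (10) and (11) into (6) gives an absolute constant $N_0\ge1$, independent of $\gamma$, such that

$$
\Psi\le\Big(\frac1{4e\gamma}+N_0\nu\Big)\Psi+O(1).
$$

Take $\nu_0\le1/(4N_0)$ and $\gamma=(1+4N_0\nu)/(4e)$. The coefficient of $\Psi$ is then at most $1-N_0\nu$, so $\Psi=O(1/\nu)$.

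The last unit of time is free flight, on which $z=e^{\gamma t}(\dot x+\gamma x)$. Hence (10) bounds the final state by $O(1/\nu)e^{\gamma H}$. It follows that $\|\Phi_\sigma\|=O(1/\nu)e^{\gamma|\sigma|}$ for every closed schedule, and Proposition 2 gives $c^\star\le\gamma$. ∎

**Example 1** (Hilbert damping). Let $0\le\alpha\le\beta$ and $d=n=2k$. Let $\Gamma$ be the $k\times k$ matrix with zero diagonal and entries $\Gamma_{ij}=1/(\pi(j-i))$. It is skew-symmetric, and Hilbert's inequality [17, Thm. 294] states that $\|\Gamma\|\le1$. Hence

$$
C=\frac{\alpha+\beta}2I+\frac{\beta-\alpha}2\,\Gamma\otimes\begin{bmatrix}0&1\\-1&0\end{bmatrix}
$$

is symmetric, with spectrum in $[\alpha,\beta]$. Assign the interval $\{i\}$ to both contacts in the $i$th pair. Testing the upper triangular part of $\Gamma$ on the constant vector gives

$$
\Theta\ge\frac{\beta-\alpha}{2\pi}\sum_{r=1}^{k-1}\frac{1-r/k}{r}\ge\frac{\beta-\alpha}{2\pi}(\log k-1).
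$$

This example is asymptotically the worst possible.

**Corollary 1** (logarithmic law). *Let $0\le\alpha\le\beta$, $\omega>0$, and $n\ge2$. Over all elastic systems satisfying Assumption 1 with $n$ constraints, $\alpha M\preceq C\preceq\beta M$, and $K\preceq\omega^2M$,*

$$
\sup c^\star=\frac{\beta-\alpha}{2\pi e}\log n+O(\beta+\omega).
$$

*The lower bound holds already with $d=n$ and $K=\omega^2M$.*

*Proof.* Example 1 and Theorem 1 give the lower bound. For odd $n$, add one uncoupled coordinate.

For the upper bound we reproduce the known truncation estimate [12] in the form needed. Replace the interval endpoints by their ranks $l_j<r_j$ in $\{1,\dots,2n\}$. Let $\varphi:\mathbb Z\to[0,1]$ equal one on $[1,2n]$, decrease linearly to zero on $[2n,4n]$, and vanish elsewhere. Put $\hat\varphi(\theta)=\sum_k\varphi(k)e^{\mathrm ik\theta}$.

Let $S$ be the contact block of $C-\frac{\alpha+\beta}2I$, so that $\|S\|\le(\beta-\alpha)/2$. Since $U_{ij}=S_{ij}\varphi(l_j-r_i)$,

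$$
U=\frac1{2\pi}\int_{-\pi}^{\pi}\hat\varphi(\theta)\operatorname{diag}(e^{\mathrm ir_j\theta})\,S\operatorname{diag}(e^{-\mathrm il_j\theta})\,d\theta.
$$

With $\delta=|1-e^{\mathrm i\theta}|$, summation by parts gives $|\hat\varphi|\le\min\{4n,\ \delta^{-1}+n^{-1}\delta^{-2}\}$. Splitting the integral at $|\theta|=1/n$ yields $\|U\|\le\|S\|\big(\frac1\pi\log n+O(1)\big)$. Theorem 1 completes the proof. ∎

**Remark 2** (summary of main result). A short flight of duration $\tau$ converts a velocity perturbation into a position perturbation with gain $\tau$. A sweep converts it back with gain $\Theta$. Repetition gives the rate $\tau^{-1}\log(\tau\Theta)$, whose maximum is $\Theta/e$. Theorem 1 says that no schedule improves on this by more than $O(\nu)$. The growth occurs although the energy norm is non-increasing in every mode, and although every mode is exponentially stable when $\alpha>0$.

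## V. Applications

### A. Masses joined by pairwise dampers

Suppose point masses move on a rail, each constraint acts on one mass, and each damper joins two masses or joins a mass to the ground. Then $C$ has nonpositive off-diagonal entries.

Every ordered truncation is dominated entrywise, in absolute value, by the contact block of the nonnegative matrix $\operatorname{diag}(C)-C$. Both $\operatorname{diag}(C)$ and $C$ lie between $0$ and $\|C\|I$, so $\Theta\le\|C\|$. Theorem 1 gives $c^\star=O(\nu)$ for any number of contacts. Thus suitable norms make every regular touchdown non-expansive, at a cost in rate that does not grow with $n$.

### B. Viscoelastic connections

Sections V-B4–6 of [1] conclude that viscoelastic systems satisfy (4) with $c=0$. The argument treats touchdown as an orthogonal projection in the energy metric. When a spring couples the contact to another coordinate, however, this projection is oblique.

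To see this, consider the example of [1, Sec. V-B4]. It has a foot of mass $m$ at $q\ge0$, a body of mass $m'$ at $q'$, a ground damper $\beta$ on the foot, and a series damper $\beta'$. Its unforced potential is

$$
\tfrac12\big(\kappa q^2+\kappa'(q'-q)^2+\kappa''(q'-q-\ell)^2\big).
$$

Take the perturbation $(s,1,0)$ of $(q,q',\ell)$, with zero velocities. Twice its energy is $\kappa s^2+(\kappa'+\kappa'')(1-s)^2$ before touchdown and $\kappa'+\kappa''$ afterward. For small $s>0$ the energy increases. Part 3 of the next theorem shows that a change of norm cannot in general repair the conclusion.

**Theorem 2.** *For viscoelastic systems satisfying Assumption 1, in normalized coordinates:*

1. *$c^\star\le\sqrt{\|K\|/8}$, regardless of the number of constraints.*
2. *If $K\preceq C^2$, then quadratic norms satisfy (4) with $c=0$.*
3. *Let $K_0\succ0$ have $(K_0)_{ij}\ne0$ for some $i\le n$ and $j\ne i$. Consider a family of systems in which $K-K_0$, $C$, $L$, $K_L$, and $D$ are $\varepsilon$ times fixed matrices. Then $c^\star>0$ for all sufficiently small $\varepsilon>0$.*

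The proofs of Parts 1 and 2 use block-diagonal Lyapunov functions, as in reset control [15]. The position–velocity form in Part 2 is familiar from kinetic Langevin dynamics [14].

*Proof.* Since $C$ is diagonal, touchdown of $i$ only sets $y_i$ and $z_i$ to zero. Put $g=Ky+L^\top\ell$ and $V_0=\frac12\ell^\top D\ell$. Positivity of the Schur complement $K_L-LK^{-1}L^\top$ gives

$$
\dot V_0=-\ell^\top(K_L\ell+Ly)\le y^\top g-g^\top K^{-1}g. \tag{12}
$$

Each function $V$ below is $V_0$ plus a sum of positive definite forms in the individual pairs $(y_j,z_j)$. It therefore cannot increase at touchdown or liftoff. The derivative computations hold in every mode, because $y_j=z_j=0$ for $j\in J$.

1\) Put $\omega^2=\|K\|$ and $V=V_0+\frac1{\sqrt2\,\omega}\big(|z|^2+\frac{\omega^2}2|y|^2\big)$. With $h=\frac{\omega^2}2y-g$, inequality (12) gives $\dot V_0\le\frac{\omega^2}4|y|^2-\omega^{-2}|h|^2$. Therefore

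$$
\dot V\le\frac{\omega^2}4|y|^2-\frac{|h|^2}{\omega^2}+\frac{\sqrt2}{\omega}z^\top h\le\frac{\omega^2}4|y|^2+\frac12|z|^2\le\frac{\omega}{\sqrt2}V.
$$

The norm $\sqrt V$ satisfies (4) with $c=\omega/\sqrt8$.

2\) The hypothesis implies $C\succ0$ and $K^{-1}\succeq C^{-2}$. Put

$$
V=V_0+\tfrac12z^\top C^{-1}z+\tfrac12(z+Cy)^\top C^{-1}(z+Cy).
$$

Then, by (12),

$$
\dot V=\dot V_0-y^\top g-|z|^2-2z^\top C^{-1}g\le-|z+C^{-1}g|^2\le0.
$$

3\) In this part, implied constants may depend on $K_0$. First consider the undamped equation $\ddot y=-K_0y$. Let $\bar y$ collect the coordinates other than $i$, and let $\bar K$ be the corresponding block of $K_0$. Let $b\ne0$ be the $i$th column of $K_0$ with its diagonal entry removed. Write $F$ for the generator in mode $\{i\}$.

A *hop* starts in mode $\{i\}$, lifts off, flies for time $t$, and touches down. During the hop,

$$
\ddot{\bar y}=-\bar K\bar y-by_i,\qquad y_i(t)=-\tfrac{t^2}2b^\top\bar y(0)+O(t^3).
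$$

Its transition matrix is therefore

$$
Q(t)=e^{tF}+\frac{t^3}6N+O(t^4),\qquad N=\begin{bmatrix}0&0\\bb^\top&0\end{bmatrix}.
$$

Let $\mathcal S$ be the closure of the semigroup of transition matrices from mode $\{i\}$ to itself. The flow $e^{sF}$ preserves energy and is recurrent, so $e^{sF}\in\mathcal S$ for all real $s$. For each $r>0$, it follows that $\mathcal S$ contains

$$
\lim_{t\downarrow0}\big(e^{-tF}Q(t)\big)^{\lfloor6r/t^3\rfloor}=e^{rN}=I+rN.
$$

Now

$$
\operatorname{tr}\big((I+rN)e^{sF}\big)=\operatorname{tr}e^{sF}+r\,b^\top\bar K^{-1/2}\sin(s\bar K^{1/2})\,b.
$$

For small fixed $s>0$, this tends to infinity with $r$. Some actual schedule therefore has a transition matrix with trace greater than $2d$, and hence with spectral radius greater than one.

Keep this schedule fixed and restore the viscoelastic elements. The equation for $\ell$ does not depend on $\varepsilon$. As $\varepsilon\downarrow0$, the transition matrix converges to a block triangular matrix with the undamped transition matrix as a diagonal block. Its spectral radius thus exceeds one for small $\varepsilon$. Proposition 2 gives $c^\star>0$. ∎

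**Example 2** (the two-mass system). Part 3 applies to the example above for every positive $m,m',\kappa,\kappa'$, with $\kappa''=\beta=\beta'=\varepsilon$ sufficiently small.

For an explicit rate, take $m=1$, $m'=3$, and $\kappa'=\frac34$. In the limit $\kappa=\varepsilon=0$, the normalized stiffness has norm one. The center of mass moves freely and the relative coordinate oscillates with unit frequency. A hop therefore acts on the body's perturbation by

$$
Q(t)=\frac34\begin{bmatrix}1&t\\0&1\end{bmatrix}+\frac14\begin{bmatrix}\cos t&\sin t\\-\sin t&\cos t\end{bmatrix}.
$$

At $t=3\pi/2$ its spectral radius is $\frac14\big(3+\sqrt{9\pi/2-1}\big)>1.65$, and $t^{-1}\log1.65>0.1$. By continuity, $c^\star>0.1\,\|K\|^{1/2}$ for small positive $\kappa$ and $\varepsilon$. Thus the constant in Part 1 is optimal to within a factor of four.

## VI. Necessity

Theorem 2 of [1] shows that the infinitesimal conditions are necessary for contraction in the distance built from a *given* family of norms. That leaves open whether another kind of metric could give a better rate. For the systems above it cannot, because almost every schedule occurs along a periodic orbit.

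**Proposition 4** (realization). *Under Assumption 1, every closed schedule with positive dwell times, whose duration $T$ lies outside a fixed discrete set, is followed by a regular $T$-periodic trajectory of (1) for some $C^1$, $T$-periodic input.*

*Proof.* Repeat the schedule periodically. Let $a=(q_1,\dots,q_n)$. Let $\zeta$ collect $\ell$ and the variables $q_j$ and $(\dot q+Cq)_j$ for $j>n$. Then (1) takes the form

$$
\dot\zeta=F\zeta+F'a,\qquad u+\lambda=f:=\ddot a+C_a\dot a+Qa+Q'\zeta,
$$

with constant matrices, where $C_a$ is the contact block of $C$.

Positive definiteness of the stiffness makes $F$ invertible. Hence $I-e^{TF}$ is invertible outside a discrete set of $T$. For such $T$, every continuous periodic $a$ determines a $C^1$ periodic $\zeta$. It remains to choose $a$, $u$, and $\lambda$.

Set $a_j=0$ while $j$ is active. Near an event of constraint $i$ at time $t_0$, prescribe

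$$
a_i=(t_0-t)-(t_0-t)^2\ \text{ before a touchdown},\qquad a_i=(t-t_0)^3\ \text{ after a liftoff}.
$$

Near $t_0$, let the other inactive contacts form the $C^1$ solution of the linear equations $(\ddot a+C_a\dot a+Qa)_j=0$, with $a_j(t_0)=1$ and $\dot a_j(t_0)=0$. Interpolate smoothly between these neighborhoods, keeping all inactive gaps positive.

Each $f_j$ is then $C^1$ on every flight of $j$, up to its endpoints. Indeed, near an event of another constraint it equals $(Q'\zeta)_j$. At a touchdown of $j$, the function $f_j$ jumps upward by $2+C_{jj}$. At a liftoff of $j$, it is continuous and its derivative jumps upward by $6$.

Put $u_j=f_j$ during flight. Extend $u_j$ a short distance into each contact interval, from both ends, by tangent lines. By the jump relations, these lines lie strictly below $f_j$, except at the liftoff time itself. Since $f_j$ is bounded, a partition of unity joins them through a sufficiently negative constant while staying strictly below $f_j$.

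The resulting input is $C^1$ and periodic. The force $\lambda_j=f_j-u_j$ is positive during contact and reaches zero at liftoff with derivative $-6$. The trajectory is therefore regular. ∎

The *Floquet exponent* of a regular $T$-periodic trajectory with transition matrix $\Phi$ over one period is $T^{-1}\log\rho(\Phi)$.

**Theorem 3.** *For an elastic or viscoelastic system (1) satisfying Assumption 1, $c^\star$ is the supremum of the Floquet exponents of regular periodic trajectories under $C^1$ periodic inputs.*

*Moreover, for each $c<c^\star$ there is such a trajectory $\chi$, of period $T$ and with all gaps positive at time zero, that has the following property. Let $d_t$ be any distance functions such that $d_0,d_T,d_{2T},\dots$ are uniformly comparable to Euclidean distance near $\chi(0)$. Then no constant $N$ makes the flow $\phi$ satisfy*

$$
d_t\big(\phi(t,0,\xi),\chi(t)\big)\le Ne^{ct}\,d_0\big(\xi,\chi(0)\big) \tag{13}
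$$

*for all $t\ge0$ and all $\xi$ near $\chi(0)$.*

*Proof.* Propositions 1 and 2 bound every Floquet exponent by $c^\star$, which is finite by Theorems 1 and 2. For the converse we use the Berger–Wang theorem [9], in the spirit of [8]. It states that, for a bounded set $\Sigma$ of square matrices,

$$
\lim_{k\to\infty}\sup_{\Phi\in\Sigma^k}\|\Phi\|^{1/k}=\limsup_{k\to\infty}\sup_{\Phi\in\Sigma^k}\rho(\Phi)^{1/k}.
$$

Let $\Sigma$ consist of the transition matrices of closed schedules of duration one. By Proposition 2, the transition matrices of all closed schedules of duration at most one form a bounded set.

A schedule can be cut at any time by lifting all active constraints and immediately touching them down again. This insertion acts as the identity. Every closed schedule thus factors into closed schedules of duration one and a shorter remainder. By Proposition 2, the left side above is at least $e^{c^\star}$.

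For $c<c^\star$, we obtain a closed schedule of positive duration with $\rho(\Phi_\sigma)>e^{c|\sigma|}$. This inequality survives small changes in the dwell times. Proposition 4 therefore supplies a regular periodic trajectory with Floquet exponent greater than $c$.

Finally, suppose (13) holds. Taking $t=kT$ and letting $\xi\to\chi(0)$ gives $\|\Phi^k\|\le N'e^{ckT}$, with $N'$ independent of $k$. This contradicts $\rho(\Phi)>e^{cT}$. ∎

**Remark 3** (summary of necessity result). A neighborhood of $\chi(0)$ meets neither the guards nor their images. Theorem 3 therefore covers the intrinsic distance of [1] for every choice of norms. It also covers the state-dependent Riemannian and Finsler distances proposed in [1, Sec. VII-D], when the structure is continuous in each mode. Whenever $c^\star>0$, as in Example 2, some periodic input produces an unstable periodic orbit.

## VII. Discussion

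### A. Regular transitions

Regularity strengthens the lower bounds, since the orbits constructed involve no grazing, simultaneous impacts, or Zeno behavior.

For the upper bounds, some restriction is unavoidable. Suppose a contact separates immediately after a plastic impact, with acceleration $\ddot q_i^+>0$. The saltation matrix of the combined transition then sends $y_i$ to $z_i$ with coefficient $\ddot q_i^+/\dot q_i^-$. This is unbounded as the impact speed tends to zero, which is the familiar grazing singularity [16]. No fixed norms accommodate all such transitions.

Our upper bounds control the variational equation along every regular trajectory. They give distance bounds on regions where the remaining hypotheses of [1, Thm. 1] hold and only the saltation matrices of Proposition 1 occur. We do not claim global contraction for arbitrary inputs and initial states.

### B. Scope of the estimates

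Theorem 1 identifies the leading term when $\Theta$ is large compared with $\nu$. By Corollary 1 and Section V-A, this requires many contacts and a damping matrix more general than that of pairwise dampers on a rail. The theorem does not determine the sign of $c^\star$ when $\Theta=O(\nu)$.

For viscoelastic systems, the supremum of $c^\star/\|K\|^{1/2}$ lies between $0.1$ and $1/\sqrt8$. We have not determined its exact value.

## VIII. Conclusion

For linear elastic and viscoelastic systems with actuated, orthogonal, plastic contacts, the test of [1] gives the exact worst-case rate along regular trajectories once its norms are optimized. For elastic systems with bounded damping and stiffness, that rate can grow logarithmically with the number of contacts, with sharp coefficient $(\beta-\alpha)/(2\pi e)$. Viscoelastic connections remove this growth but still permit unstable periodic orbits. The condition $K\preceq C^2$ restores their infinitesimal non-expansion for any number of contacts.
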